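# Delete or Merge: A Short Proof of the k-Catalan Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For k ≥ 2, the k-Catalan numbers count the (k−1)-regular words that avoid any one of the pattern pairs (123, 112), (231, 121) and (231, 221). We give one short argument for all three pairs. A single position of the word tells us either to delete a largest symbol or to merge the two largest symbols. Both moves are reversible, and the resulting recurrence is Pascal's rule.

## 1. Introduction

### A Small Example

**Task:** Reduce the arrangements of 112233 that avoid 123 and 112 to smaller problems of the same kind.

**Solution:** If the word starts with 3, delete that 3. Otherwise, turn every 3 into a 2.

| Delete | Merge |
|---|---|
| 332211 → 32211 | 233211 → 222211 |
| 332121 → 32121 | 233121 → 222121 |
| 331221 → 31221 | 231321 → 221221 |
| 323211 → 23211 | 213321 → 212221 |
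| 323121 → 23121 | 133221 → 122221 |
| 321321 → 21321 | |
| 313221 → 13221 | |

Each avoiding arrangement of 11223 is produced exactly once, and so is each avoiding arrangement of 112222. Thus 12 = 7 + 5. We show that these two moves prove the whole k-Catalan theorem stated by Williams [10].

### Earlier Work

The three cases of the theorem have been proved by different methods. Up to symmetry, their history is as follows.

- **Kuba & Panholzer (2012)** [6] counted the words avoiding (231, 121). This case has a quick proof of its own: cutting a word at its largest symbols gives the equation T = 1 + xT^k. The other two classes do not split in this way.
- **Bruner (2013)** [2] counted the words avoiding (123, 112) with a generating tree, followed by either the kernel method and Lagrange inversion or a lattice path bijection. She transferred the result to (231, 221) by extending the Simion–Schmidt bijection [9].
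- **Defant & Kravitz (2020)** [3] arrived at (231, 221) through stack-sorting, and also used a generating tree.
- **Williams (2023)** [10] united the three statements through consistent pairs and inequality chains. He gave separate bijections to k-ary Dyck words for (123, 112) and (231, 121), and cited [3] for the third pair.

The recent account by Laudone [7] likewise cites a separate source for each case.

Merging symbols to obtain a recurrence in the multiplicities is an older device [1]. The closest idea is Zeilberger's [11]: he compares 123-avoiding and 132-avoiding words by removing the first entry and merging the symbols above it. Our Case ① is a one-step version of that idea and of the Simion–Schmidt construction. Our final count is the classical induction for ballot numbers.

The contribution here is a two-term recurrence that holds for all three pairs for the same reason. It gives the closed formula without generating trees, generating functions, or a prior count of trees or Dyck words.

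## 2. From the Catalan Theorem to the k-Catalan Theorem

A word over [m] = {1, …, m} is *r-regular* if each symbol occurs r times. It *avoids* a pattern if none of its subsequences has the same relative order as the pattern, equalities included. The k-Catalan numbers are

$$C^k_m=\frac{1}{(k-1)m+1}\binom{km}{m}.$$

MacMahon [8] and Knuth [5] showed that $C^2_m$ permutations of [m] avoid 123 and 231, respectively. That is the case k = 2 of the following result.

**Theorem.** Let k ≥ 2 and m ≥ 0. For each of the pairs (123, 112), (231, 121) and (231, 221), exactly $C^k_m$ of the (k−1)-regular words over [m] avoid both patterns.

Let α be a permutation of 123, and let β be one of 112, 121, 122, 211, 212, 221. The pair (α, β) is *consistent* if β is the pattern obtained from α by identifying the values 1 and 2, or by identifying the values 2 and 3.

**Corollary.** For k ≥ 2 and m ≥ 0, the same count holds for all twelve consistent pairs.

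### Three Orders of One Chain

We use the description by inequality chains from [10]. Reversal and complementation (i ↦ m+1−i) are bijections on regular words, so applying either one to both patterns preserves the count.

By complementation, we may assume that β identifies 1 and 2. Avoiding (α, β) then means having no three entries with values

$$x\le y<z$$

in one prescribed left-to-right order. We call three such entries a *chain*. Reversal reduces the six possible orders to three.

| Order | Pair avoided | Equivalent pair in the Theorem |
|---|---|---|
| x y z | (123, 112) | (123, 112) |
| x z y | (132, 121) | (231, 121), by reversal |
| y x z | (213, 112) | (231, 221), by complementation |

Counting the chain-free words for these three orders therefore proves both the Theorem and the Corollary.

## 3. Proofs

### General Approach

Put r = k−1 and fix one of the three orders. Call a word *good* if it has no chain.

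For m, t ≥ 0, let A(m, t) be the set of good words with r copies of each of 1, …, m and t copies of m+1. For m ≥ 1, put A(m, −1) = ∅. Write a(m, t) = |A(m, t)|. Our goal is to find a(m, 0).

**Lemma (delete or merge).** For m ≥ 1 and t ≥ 0,

$$a(m,t)=a(m,t-1)+a(m-1,t+r).$$

**Proof.** Write L = m and H = m+1, for low and high. The *slot* of a word is the following gap:

- the gap before the first entry, for the orders x y z and x z y;
- the gap just after the first L, for the order y x z.

A word is *deletable* if an H immediately follows its slot. We will check two claims.

> **(D)** Inserting H into the slot of a word in A(m, t−1) gives a good word.
>
> **(M)** For each u ∈ A(m−1, t+r), there is exactly one way to raise t of its t+r copies of L to H so that the result is good and not deletable.

These claims imply the Lemma. Deleting an entry cannot create a chain. So by (D), deleting the H after the slot is a bijection from the deletable words of A(m, t) onto A(m, t−1).

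*Merging*, which changes every H to L, cannot create a chain either. Indeed, in a chain of the merged word, x and y are less than L and so were unchanged, while z was at least as large before merging. So by (M), merging is a bijection from the remaining words of A(m, t) onto A(m−1, t+r).

When checking (D), the new H can only play the role of z. When checking (M), only chains with y = L and z = H can arise, since a chain with y < L would already be a chain in u.

### Case ①: The Orders x y z and x z y

**(D)** The new H is the first entry of the word, and z is not the first entry of a chain.

**(M)** The result is not deletable exactly when the first entry of u is not raised. That entry is then at most L, so it can serve as x for any later L and H. Hence the result is good exactly when, after the first entry,

- every H precedes every L, for the order x y z;
- every L precedes every H, for the order x z y.

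The word u has at least t+r−1 ≥ t copies of L after its first entry. The unique choice is to raise the first t of them or the last t of them, respectively.

### Case ②: The Order y x z

**(D)** Suppose the new H ends a chain y x H. Then y lies strictly before the first L, so x ≤ y < L. In particular x is not the first L, so it too lies before the first L. Thus y x L was already a chain, a contradiction.

**(M)** Suppose some H comes after the first L in the result, and consider the entry just after the first L. If this entry is H, the word is deletable. Otherwise it is some x ≤ L, and L x H is a chain. So every H must precede every L, which forces us to raise the first t copies of L in u. This choice works: no H follows an L, so the result is good and not deletable. ∎

### Pascal's Rule

**Proof of the Theorem and Corollary.** We claim that

$$a(m,t)=\binom{km+t}{m}-r\binom{km+t}{m-1},$$

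where $\binom{n}{-1}=0$. Both sides equal 1 when m = 0 and t ≥ 0. Both equal 0 when m ≥ 1 and t = −1, since $\binom{km-1}{m}=r\binom{km-1}{m-1}$.

For m ≥ 1 and t ≥ 0, use induction on n = km+t. This quantity equals n−1 for both (m, t−1) and (m−1, t+r). The Lemma and Pascal's rule give

$$a(m,t)=\left[\binom{n-1}{m}-r\binom{n-1}{m-1}\right]+\left[\binom{n-1}{m-1}-r\binom{n-1}{m-2}\right]=\binom{n}{m}-r\binom{n}{m-1}.$$

Taking t = 0, we obtain

$$a(m,0)=\left(1-\frac{rm}{rm+1}\right)\binom{km}{m}=C^k_m. \qquad ∎$$

## 4. Additional Observations

The proof is complete, and nothing in this section is needed for it.

### Dyck Words

The same moves give explicit bijections. Start with a word in A(m, 0) and apply the Lemma repeatedly, recording 0 for a deletion and 1 for a merge. On reaching A(0, t), whose only word is 1^t, delete the remaining entries and record t zeros.

Each 1 raises t by r, each 0 lowers t by one, and each step is a bijection. So for each of the three orders, we obtain a bijection onto the *k-ary Dyck words* of order m. These are the strings of m ones and rm zeros in which every prefix has at most r times as many zeros as ones.

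For example, take r = 2, m = 3 and the order y x z. The first merge changes nothing because t = 0:

$$312321\xrightarrow{1}312321\xrightarrow{0}31221\xrightarrow{1}21221\xrightarrow{0}2121\xrightarrow{0}211\xrightarrow{1}111\xrightarrow{000}\varepsilon .$$

In Case ①, an entry that lowers the running minimum (initially m+1) by d ≥ 0 contributes 1^d 0. This is the map f₁ that Williams [10] uses for (123, 112). The same map therefore works unchanged for (132, 121).

### Arbitrary Multiplicities

The proof of the Lemma needs only that L occurs at least once. It holds for arbitrary positive multiplicities of 1, …, m, with r replaced by the multiplicity of m. By induction, the pairs (123, 112), (132, 121) and (213, 112) are avoided by equally many permutations of any given multiset. Equivalences of this kind are classified in [4].

### Inconsistent Pairs

Williams also notes that the inconsistent pairs do not give the k-Catalan sequence when k > 2. Their full enumerations are in [2, 6], but the failure can be seen directly at m = 3. Let r ≥ 2.

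- The r-regular words over [3] that avoid 112 are obtained by inserting one 1 into $3^i\,2\,3^{r-i}\,2^{r-1}$ and then appending $1^{r-1}$.
- Those that avoid 121 are obtained by inserting the block $1^r$ into $3^i\,2^r\,3^{r-i}$.

In both constructions 0 ≤ i ≤ r, and there are 2r+1 gaps for the insertion. Up to symmetry, there are six inconsistent pairs.

| (α, β) | Condition for also avoiding α | Count |
|---|---|---|
| (321, 112) | never | 0 |
| (231, 112) | i = r | 2r+1 |
| (312, 112) | insert before all 3s or after all 2s | 2r+3 |
| (132, 112) | insert after all 3s | r²+r+1 |
| (123, 121) | i = r, or insert after all 2s | (r²+7r+2)/2 |
| (213, 121) | insert before all 2s or after all 3s | (r²+7r+2)/2 |

For r ≥ 2, every one of these counts is less than $C^k_3=(3r^2+5r+2)/2$.
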